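# ON THE LIMITS OF POINTWISE SECOND ORDER NECESSARY CONDITIONS FOR ELLIPTIC BOUNDARY CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the integral second order necessary condition of Casas and Tröltzsch for semilinear elliptic boundary control can be improved to a pointwise one. The question is whether the interior coefficient of the second variation, assumed continuous, must be nonnegative almost everywhere on the boundary set where a regular optimal control is singular. This is true if the boundary coefficient of the squared state is Lipschitz, and in the plane if that coefficient is bounded above. It is false on every bounded Lipschitz domain of dimension $n\ge3$ if Lipschitz continuity is replaced by Hölder continuity of any exponent below one. The condition can then fail at a unique global solution, on a set of nearly full boundary measure. The examples rest on an estimate for $-\Delta z+z=0$: for $n\ge3$ there is a boundary set of arbitrarily small measure from which the Cauchy problem is Lipschitz stable in $L^2(\Omega)$, without any a priori bound.

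**Key words.** Boundary control, second order conditions, singular controls, state constraints, Cauchy problem

**AMS subject classifications.** 49K20, 35J25, 35R25

## 1. Introduction

This paper deals with the control of the equation $-\Delta y+y=0$ in $\Omega$ through the condition $\partial_\nu y=b(x,y,u)$ on the boundary $\Gamma$. The control is subject to bounds, and the state to finitely many constraints of integral or point type. Casas and Tröltzsch [5] proved that, at a regular local solution, the second derivative of the Lagrangian is nonnegative in every critical direction $h$. Apart from terms due to point constraints, this derivative is

$$\int_\Omega a\,z_h^2\,dx+\int_\Gamma\big(H_{yy}z_h^2+2H_{yu}z_hh+H_{uu}h^2\big)\,dS, \tag{1.1}$$

where $z_h$ is the linearized state and $H$ is the boundary Hamiltonian.

Their regularity assumption has since been weakened; see Bonnans and Zidani [3] and Wachsmuth [10]. We ask how far the *conclusion* can be improved. For ordinary differential equations, such integral inequalities yield pointwise conditions, even on singular arcs; see Kelley, Kopp and Moyer [6]. The closest result we know for partial differential equations is due to Mazari-Fouquer and Nadin [8]. For distributed parabolic control with smooth data, they obtain the sign of the coefficient corresponding to $a$ almost everywhere on the inactive set, which is only measurable. Mazari and Privat [7] use a related method to prove bang-bang properties of Robin coefficients.

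Let $\Sigma\subset\Gamma$ be the *singular set*, where the bounds are inactive, $b_u\ne0$, and the Hessian of $H$ in $(y,u)$ vanishes or, more generally, is negative semidefinite. A rapidly oscillating direction supported in $\Sigma$ produces a state concentrated near $\Sigma$. For $a\in C(\bar\Omega)$ one therefore expects

$$a(x)\ge0\quad\text{for a.e. }x\in\Sigma. \tag{1.2}$$

This would exclude singular controls wherever the interior integrand is uniformly concave. We prove the following.

- Condition (1.2) holds if $H_{yy}$ is Lipschitz (Theorem 4.1).
- For $n=2$ it holds if $H_{yy}$ is bounded above. In this case $a<0$ in the open set $\Omega$ already forces $|\Sigma|=0$ (Theorem 4.2).
- For $n\ge3$ and every $\alpha<1$, condition (1.2) can fail on nearly all of $\Gamma$ with $H_{yy}\in C^\alpha(\Gamma)$. The stronger planar statement fails even for $C^\infty$ integrands (Theorem 5.1).
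- For $n\ge3$, under mild bounds on the interior integrand, *every* feasible control is globally optimal for some boundary integrand supported in one fixed set of arbitrarily small measure (Theorem 5.2).

The negative results come from a property of the state equation. If $n\ge3$, there is a compact set $E\subset\Gamma$, with $|\Gamma\setminus E|$ as small as we wish, such that

$$\int_\Omega z^2\,dx\le C\int_{\Gamma\setminus E}\big(z^2+(\partial_\nu z)^2\big)\,dS \tag{1.3}$$

for all $H^1$ solutions of $-\Delta z+z=0$ with $\partial_\nu z\in L^2(\Gamma)$. The usual global estimates for the Cauchy problem are logarithmic and require an a priori bound; see Alessandrini, Rondi, Rosset and Vessella [1].

The nearest precedent of (1.3) known to us is the theorem of Bourgain and Wolff [4]: for $n\ge3$, a nonzero harmonic function can have zero Cauchy data on a set of positive measure. Wang [11] extended it to $C^{1,s}$ domains, and Baratchart, Bourgeois and Leblond [2] used it to separate $n=2$ from $n\ge3$ in an inverse problem. Through Green's formula, such a function gives one linear identity. We need to dominate a quadratic form of infinite rank, with a single set $E$ and with weights that vanish on $E$ at almost the best possible rate. Our proof does not use the construction of [4].

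In section 2 we prove a weighted form of (1.3). The control problem and the result of [5] are stated in section 3. Section 4 contains the pointwise conditions, and section 5 the examples showing their limits.

## 2. State Equation

Throughout the paper $\Omega\subset\mathbb R^n$ is bounded, open and connected, with Lipschitz boundary $\Gamma$. Surface measure is denoted by $|\cdot|$. In this section $n\ge3$, and

$$Z=\{z\in H^1(\Omega):-\Delta z+z=0,\ \partial_\nu z\in L^2(\Gamma)\}.$$

Unless stated otherwise, the constants $c,C$ of this section depend only on $\Omega$. We fix $r_0\in(0,1]$ such that, for $\xi\in\Gamma$ and $r\le r_0$, we have $cr^{n-1}\le|\Gamma\cap B(\xi,r)|\le Cr^{n-1}$ and $B(\xi,r/2)\setminus\bar\Omega$ contains a ball of radius $cr$.

We use interior propagation of smallness [1, section 5]. Let $O$ be bounded, open and connected, $O'\subset O$ compact, and $B'\Subset O$ a ball. There are $C>0$ and $\tau\in(0,1)$, depending only on these sets, such that

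$$\int_{O'}v^2\le C\Big(\int_{B'}v^2\Big)^{\tau}\Big(\int_Ov^2\Big)^{1-\tau} \tag{2.1}$$

whenever $-\Delta v+\kappa v=0$ in $O$ with a constant $\kappa\in[0,1]$. We also use

$$MX^\gamma N^{1-\gamma}\le\eta N+(M/\eta)^{1/\gamma}X\qquad(M\ge1,\ \ X,N\ge0,\ \ 0<\gamma,\eta<1), \tag{2.2}$$

which follows by distinguishing whether or not $X\le(\eta/M)^{1/\gamma}N$.

The first lemma is a version of the standard local estimate for the Cauchy problem; compare [1].

**LEMMA 2.1.** *For $z\in Z$, $\xi\in\Gamma$, $r\le r_0$ and $\eta\in(0,1)$,*

$$\int_{\Omega\cap B(\xi,r/2)}z^2\le\eta\int_{\Omega\cap B(\xi,r)}z^2+(C/\eta)^C\int_{\Gamma\cap B(\xi,r)}\big(rz^2+r^3(\partial_\nu z)^2\big).$$

*Proof.* Put $B=B(\xi,r)$, and call the two integrals on the right $N$ and $D$. Let $\Phi$ be the decaying fundamental solution of $-\Delta+1$, and set

$$P(x)=\int_{\Gamma\cap B}\big[\Phi(x-x')\partial_\nu z(x')-z(x')\partial_{\nu(x')}\Phi(x-x')\big]\,dS(x').$$

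For $x\in B$ the integrand is bounded by $C|x-x'|^{1-n}(|z|+r|\partial_\nu z|)$. Since $\int_{\Gamma\cap B}|x-x'|^{3/2-n}dS(x')\le Cr^{1/2}$, the Cauchy–Schwarz inequality gives

$$P(x)^2\le Cr^{1/2}\int_{\Gamma\cap B}|x-x'|^{1/2-n}\big(z^2+r^2(\partial_\nu z)^2\big)\,dS(x').$$

Integration in $x$ yields $\int_BP^2\le CD$.

By Green's formula, $v=\chi_\Omega z-P$ solves $-\Delta v+v=0$ in the whole ball $B$. We have $\int_Bv^2\le C(N+D)$, and $\int_{B'}v^2\le CD$ on an exterior ball $B'\subset B(\xi,r/2)$ of radius $cr$. After rescaling $B$ to the unit ball, $B'$ contains a member of a fixed finite family of balls. Hence (2.1) applies with uniform constants, and

$$\int_{\Omega\cap B(\xi,r/2)}z^2\le CD^\tau(N+D)^{1-\tau}.$$

Now apply (2.2). □

Next we propagate smallness away from the vertex of a wide cone. Put

$$\mathcal C(s,t)=\{x:x_n>|x|/100,\ s<|x|<t\},\qquad T=\{x:x_n\ge|x|/50,\ 1/2\le|x|\le2\}.$$

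What matters in the following lemma is that the exponent $3/2$ is smaller than $n-1$.

**LEMMA 2.2.** *Let $0<\rho\le1/4$, $\kappa\in[0,1]$ and $\eta\in(0,1)$. Every square integrable solution of $-\Delta z+\kappa z=0$ in $\mathcal C(\rho/5,4)$ satisfies*

$$\int_Tz^2\le\eta\int_{\mathcal C(\rho/5,4)}z^2+\Big(\frac C{\eta\rho}\Big)^{C\rho^{-3/2}}\int_{\mathcal C(\rho/5,4\rho)}z^2 .$$

*Proof.* Call the two integrals on the right $N$ and $X$. By analyticity we may assume $0<X\le N$.

First let $v$ solve $-\Delta v+\kappa'v=0$ in $B(0,1)$, with $\kappa'\ge0$. The function $v(x)\cos(\sqrt{\kappa'}\,x_{n+1})$ is harmonic in the unit ball of $\mathbb R^{n+1}$. Its homogeneous parts are orthogonal in $L^2$ of that ball, so the part of degree $l$ is bounded on the unit sphere by $C(l+1)^n\|v\|_{L^2}$. Thus, for each unit vector $e$, the function $s\mapsto v(se)$ extends holomorphically to $|s|<1$, and it is bounded by $C\|v\|_{L^2}$ for $|s|\le0.97$.

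Now take a unit vector $e$ whose last coordinate is at least $0.95$. For $2\rho\le t\le2$ we have $B(te,0.9t)\subset\mathcal C(0.1t,1.9t)$. Therefore $s\mapsto z(se)$ extends to each disc $|\zeta-t|<0.9t$. The extensions agree on overlaps, because the discs have real centers. They define a holomorphic function $\Psi$ with

$$|\Psi(\zeta)|^2\le Ct^{-n}\int_{\mathcal C(0.1t,1.9t)}z^2\qquad\text{if }|\zeta-t|\le0.87t.$$

Consider the sector $\mathcal S=\{\rho\le|\zeta|\le1,\ |\arg\zeta|\le\pi/3\}$. If $\zeta\in\mathcal S$ and $t=2|\zeta|$, then $|\zeta-t|\le\sqrt3\,t/2<0.87t$. Consequently $|\Psi|^2\le C\rho^{-n}N$ on $\mathcal S$, and $|\Psi|^2\le C\rho^{-n}X$ on its inner arc.

The harmonic function

$$q(\zeta)=\rho^{3/2}\operatorname{Re}\big(\zeta^{-3/2}-\zeta^{3/2}\big)$$

takes values in $[0,1]$ on the inner arc and vanishes on the rest of $\partial\mathcal S$. As in the classical two-constants theorem, the maximum principle for $\log|\Psi|$ gives

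$$|\Psi(\zeta)|^2\le C\rho^{-n}N(X/N)^{q(\zeta)},\qquad\zeta\in\mathcal S.$$

For $1/4\le t\le1/2$ we have $q(t)\ge\rho^{3/2}$. As $t$ and $e$ vary, the points $te$ cover a fixed ball $B'$. From (2.1) with $O=\mathcal C(1/10,4)$ we obtain

$$\int_Tz^2\le C\rho^{-n}X^\gamma N^{1-\gamma},\qquad\gamma=\tau\rho^{3/2}.$$

The assertion follows from (2.2). □

Besides the constant weight, we will use

$$\omega_*(t)=\exp\big(-[\log(2+1/t)]^{41/40}\big)\quad(t>0),\qquad\omega_*(0)=0 .$$

This function is increasing and smooth for $t>0$. As $t\to0$, it and all its derivatives decay faster than every power of $t$.

**THEOREM 2.3.** *Let $n\ge3$ and $0<\varepsilon<|\Gamma|$. There is a compact set $E\subset\Gamma$ with $|\Gamma\setminus E|<\varepsilon$ and the following property. Put $\delta(x)=\operatorname{dist}(x,E)$, and let $\omega\equiv1$ or $\omega=\omega_*$. For every $\alpha\in(0,1)$ there is $C_\alpha$, depending also on $E$, such that*

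$$\int_\Omega\omega(\delta)z^2\,dx\le C_\alpha\int_\Gamma\omega(\delta)\big(\delta^\alpha z^2+\delta^{2+\alpha}(\partial_\nu z)^2\big)\,dS\qquad\forall z\in Z. \tag{2.3}$$

*In particular, (1.3) holds.*

*Proof. Step 1: the set $E$.* For $s>0$ let $K_s$ consist of the points $\xi\in\Gamma$ for which there is a unit vector $e_\xi$ such that the two cones

$$\{x\in B(\xi,s):\pm(x-\xi)\cdot e_\xi>|x-\xi|/200\}$$

lie in $\Omega$ and in $\mathbb R^n\setminus\bar\Omega$, respectively. The sets $K_s$ are compact and increase as $s$ decreases. By Rademacher's theorem their union has full measure. Fix $s$ so that $K=K_s$ satisfies $|\Gamma\setminus K|<\varepsilon/2$.

Put

$$r_k=2^{-k},\qquad\rho_k=k^{-3/5},\qquad\eta_k=\exp(-k^{1/20}).$$

Let $A_k$ be a maximal $r_k$-separated subset of $K$, and define

$$E=K\setminus\bigcup_{k\ge k_0}\ \bigcup_{\xi\in A_k}B(\xi,16\rho_kr_k).$$

We require $8r_{k_0}\le\min(s,r_0)$ and $\rho_{k_0}\le1/4$. Since $A_k$ has at most $Cr_k^{1-n}$ points, generation $k$ removes measure at most $C\rho_k^{n-1}\le Ck^{-6/5}$. This is where $n\ge3$ is essential. Thus $|\Gamma\setminus E|<\varepsilon$ for large $k_0$. The constants in the next two steps do not depend on $k_0$.

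*Step 2: estimates at one scale.* Fix $k\ge k_0$ and drop the index from $r,\rho,\eta$. We cover

$$\Omega_k=\{x\in\Omega:r/2<\operatorname{dist}(x,K)\le r\}$$

by sets of two kinds. For $\xi\in A_k$, let $T_\xi$ be the copy of $rT$ with vertex $\xi$ and axis $e_\xi$. Let $A'_k$ be a maximal $(r/50)$-separated subset of $\{\xi\in\Gamma:\operatorname{dist}(\xi,K)\ge2r/5\}$, and put $T_\xi=\Omega\cap B(\xi,r/10)$ for $\xi\in A_k'$.

To see that these sets cover $\Omega_k$, take $x\in\Omega_k$ and $\xi\in A_k$ with $r/2<|x-\xi|<2r$. If $x\notin T_\xi$, then $x-\frac1{25}|x-\xi|e_\xi$ belongs to the exterior cone at $\xi$. So there is a point of $\Gamma$ within $0.08r$ of $x$. Its distance from $K$ exceeds $2r/5$, and hence $x\in T_{\xi'}$ for some $\xi'\in A'_k$.

Set $R_\xi=\{x\in B(\xi,4r):\delta(x)\ge\rho r/2000\}$. We claim that, for $\xi\in A_k\cup A_k'$,

$$\int_{T_\xi}z^2\le2\eta\int_{\Omega\cap R_\xi}z^2+e^{Ck^{19/20}}\int_{\Gamma\cap R_\xi}\big(rz^2+r^3(\partial_\nu z)^2\big). \tag{2.4}$$

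For $\xi\in A_k'$ this follows from Lemma 2.1, because $B(\xi,r/5)\subset R_\xi$.

Let $\xi\in A_k$. Every point $x$ in the corresponding copy of $r\,\mathcal C(\rho/5,4)$ satisfies $\operatorname{dist}(x,\Gamma)\ge|x-\xi|/400$, by the definition of $K$. This copy therefore lies in $\Omega\cap R_\xi$. Lemma 2.2, rescaled with $\kappa=r^2$, gives

$$\int_{T_\xi}z^2\le\eta\int_{\Omega\cap R_\xi}z^2+\Lambda\int_{\Omega\cap B(\xi,4\rho r)}z^2,\qquad\Lambda=e^{Ck^{19/20}},$$

since $\rho^{-3/2}=k^{9/10}$ and $\log(C/\eta\rho)\le Ck^{1/20}$. By the construction of $E$ we have $B(\xi,8\rho r)\subset R_\xi$. Applying Lemma 2.1 on this ball, with $\eta/\Lambda$ in place of $\eta$, proves (2.4).

*Step 3: summation.* If $x\in T_\xi$ and $x'\in R_\xi$, then $\delta(x)\le\delta(x')+6r\le C\delta(x')/\rho$ and $\log(2+1/\delta(x'))\le Ck$. For either weight, the mean value theorem gives

$$\omega(\delta(x))\le\mu_k\,\omega(\delta(x')),\qquad\mu_k=\exp(Ck^{1/40}\log k).$$

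For fixed $k$, the balls $B(\xi,4r_k)$ have overlap bounded in terms of $n$. We multiply (2.4) by $\sup_{T_\xi}\omega(\delta)$ and sum over $\xi$. On $R_\xi$ we have

$$r_k\le C\rho_k^{-3}r_k^{1-\alpha}\delta^\alpha,\qquad r_k^3\le C\rho_k^{-3}r_k^{1-\alpha}\delta^{2+\alpha}.$$

Writing $I(z)$ and $D(z)$ for the left and right integrals in (2.3), we get

$$\int_{\Omega_k}\omega(\delta)z^2\le C\eta_k\mu_k\,I(z)+e^{Ck^{19/20}}2^{-(1-\alpha)k}D(z).$$

Both coefficients are summable in $k$. We now fix $k_0$ so large that also $\sum_{k\ge k_0}C\eta_k\mu_k\le1/4$. This choice is independent of $\alpha$ and $\omega$. With $\Omega_*=\{x\in\Omega:\operatorname{dist}(x,K)>r_{k_0}\}$, it follows that

$$\int_{\Omega\setminus\Omega_*}\omega(\delta)z^2\le\tfrac14I(z)+C_\alpha D(z). \tag{2.5}$$

*Step 4: the remaining region.* We claim that, after increasing $C_\alpha$,

$$\int_{\Omega_*}z^2\le\tfrac14I(z)+C_\alpha D(z). \tag{2.6}$$

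Otherwise there are $z_j\in Z$ with $\int_{\Omega_*}z_j^2=1$, $I(z_j)\le4$ and $D(z_j)\to0$. The weights have positive lower bounds on compact sets disjoint from $E$. Since $\eta$ in Lemma 2.1 is arbitrary, every point of $\Gamma\setminus E$ has a neighborhood $V$ such that $z_j\to0$ in $L^2(\Omega\cap V)$.

By interior estimates, a subsequence converges locally uniformly in $\Omega$ to a solution. As $\Gamma\setminus E\ne\emptyset$, this solution vanishes on an open set, hence everywhere. The compact set $\bar\Omega_*$ does not meet $E$, so the subsequence tends to zero in $L^2(\Omega_*)$, a contradiction.

Finally, $\omega\le1$ and $I(z)<\infty$. Adding (2.5) and (2.6) and absorbing $I(z)/2$ proves (2.3). □

## 3. The Control Problem

Now let $n\ge2$. For $u\in L^\infty(\Gamma)$, the state $y_u$ solves

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_\nu y=b(x,y,u)\ \text{ on }\Gamma.$$

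Given $u_a\le u_b$ in $L^\infty(\Gamma)$, we consider

$$\text{(P)}\quad\begin{cases}\text{Minimize }J(u)=\displaystyle\int_\Omega f(x,y_u)\,dx+\int_\Gamma g(x,y_u,u)\,dS,\\ u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\\ G_j(u)=0\ \ (1\le j\le m_1),\qquad G_j(u)\le0\ \ (m_1<j\le m),\end{cases}$$

where

$$G_j(u)=\int_\Omega f_j(x,y_u)\,dx+\int_\Gamma g_j(x,y_u)\,dS+e_j(y_u(x_j)),$$

with $x_j\in\bar\Omega$ and $e_j\in C^2(\mathbb R)$. This covers the three examples of constraints in [5].

The standing hypotheses are those of [5]. All functions are measurable in $x$ and $C^2$ in the other variables. We assume $b_y\le0$ and $b(\cdot,0,0)\in L^p(\Gamma)$ for some $p>n-1$. For $(y,u)$ in a bounded set, the first and second derivatives of $b$ are bounded uniformly in $x$, while $f,g,f_j,g_j$ and their derivatives up to order two are dominated by integrable functions of $x$. Then $y_u\in H^1(\Omega)\cap C(\bar\Omega)$, bounded sets of controls give uniformly bounded states, and $J$ and $G_j$ are of class $C^2$ [5, sections 2 and 3].

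Let $\bar u$ be a local solution in the sense of $L^\infty(\Gamma)$, with state $\bar y$, and put $\Gamma_\sigma=\{u_a+\sigma\le\bar u\le u_b-\sigma\}$. We call $\bar u$ *regular* if, for some $\sigma>0$, the derivatives $G_j'(\bar u)$ of the active constraints are linearly independent on $L^\infty(\Gamma_\sigma)$. Functions on subsets are always extended by zero.

Put $\beta=b_y(\cdot,\bar y,\bar u)\le0$. We equip $H^1(\Omega)$ with the equivalent scalar product

$$\langle z,\psi\rangle=\int_\Omega(\nabla z\cdot\nabla\psi+z\psi)\,dx-\int_\Gamma\beta z\psi\,dS$$

and its norm $\|\cdot\|_*$. For $v\in L^\infty(\Gamma)$, define $Sv$ by $\langle Sv,\psi\rangle=\int_\Gamma v\psi$ for all $\psi\in H^1(\Omega)$. The linearized state is $z_h=S(b_uh)\in C(\bar\Omega)$. Here and below, derivatives are evaluated at $(\bar y,\bar u)$.

We need the following part of [5, Theorems 4.1 and 5.2].

**THEOREM 3.1** (Casas and Tröltzsch). *Let $\bar u$ be a regular local solution. There are Lagrange multipliers $\bar\lambda_j$ and an adjoint state $\bar\varphi\in W^{1,s}(\Omega)$, $s<n/(n-1)$, with the following property. Put*

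$$H=g+\bar\varphi\,b+\sum_j\bar\lambda_jg_j,\qquad a=f_{yy}+\sum_j\bar\lambda_j(f_j)_{yy}.$$

*If $\sigma>0$, $h\in L^\infty(\Gamma_\sigma)$ and $G_j'(\bar u)h=0$ for all $j$, then the sum of (1.1) and $\sum_j\bar\lambda_je_j''(\bar y(x_j))z_h(x_j)^2$ is nonnegative.*

The singular set is

$$\Sigma=\{x\in\Gamma:u_a<\bar u<u_b,\ b_u\ne0,\ \nabla^2_{(y,u)}H\text{ is negative semidefinite}\}.$$

It is the increasing union, as $\sigma\downarrow0$, of the sets $\Sigma_\sigma=\Sigma\cap\Gamma_\sigma\cap\{|b_u|\ge\sigma\}$.

Let $F\subset\Sigma_\sigma$ be measurable. For $v\in L^\infty(F)$, take $h=v/b_u$ on $F$ and impose $G_j'(\bar u)h=z_h(x_j)=0$ for all $j$. Theorem 3.1 then gives a subspace $W\subset L^\infty(F)$ of codimension at most $2m$ such that

$$\int_\Omega a\,(Sv)^2\,dx+\int_{\Gamma\setminus F}H_{yy}^+\,(Sv)^2\,dS\ge0\qquad\forall v\in W, \tag{3.1}$$

where $H_{yy}^+=\max(H_{yy},0)$.

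## 4. Pointwise Necessary Optimality Conditions

The first result follows the idea, used in [7] and [8], of testing with high frequency directions supported in the inactive set.

**THEOREM 4.1.** *Let $n\ge2$, let $\bar u$ be a regular local solution, and assume $a\in C(\bar\Omega)$. Let $E\subset\Sigma$ be a measurable set such that, for some $L\ge0$,*

$$H_{yy}(x)\le L\operatorname{dist}(x,E)\quad\text{for a.e. }x\in\Gamma.$$

*Then $a\ge0$ a.e. on $E$. In particular, (1.2) holds if $H_{yy}$ is Lipschitz on $\Gamma$.*

*Proof.* Otherwise, for some $\sigma>0$, the set $F=E\cap\Sigma_\sigma$ has a density point at which $a<0$. We take this point as the origin. Then $\operatorname{dist}(x,F)=o(|x|)$ on $\Gamma$, so $H_{yy}^+(x)=o(|x|)$ outside a null set. Write $B_t=B(0,t)$ and $\theta_t(x)=(|x|-t)^+$.

We first estimate $z=Sv$ away from the support of $v$. If $v$ is supported in $B_t$, then $\langle z,\theta_t^2z\rangle=0$, and therefore

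$$\|\theta_tz\|_*^2=\int_\Omega|\nabla\theta_t|^2z^2\le\int_\Omega z^2. \tag{4.1}$$

Since $\nabla(\theta_tz^2)=2z\nabla(\theta_tz)-z^2\nabla\theta_t$, the trace inequality in $W^{1,1}(\Omega)$ gives

$$\int_\Gamma\theta_tz^2\le C_0\int_\Omega z^2, \tag{4.2}$$

where $C_0$ depends only on $\Omega$.

Choose $c>0$ and $R>0$ such that

$$a\le-4c\ \text{ in }\Omega\cap B_R,\qquad H_{yy}^+\le\frac{c|x|}{2C_0}\ \text{ a.e. on }\Gamma\cap B_R.$$

The embedding of $H^1(\Omega)$ into $L^2(\Omega)\times L^2(\Gamma)$ is compact, so its norm is arbitrarily small on suitable subspaces of finite codimension. Also, $\theta_{R/2}\ge R/2$ outside $B_R$. By (4.1), there is a subspace $Y\subset H^1(\Omega)$ of finite codimension such that

$$\int_{\Omega\setminus B_R}(a+4c)z^2+\int_{\Gamma\setminus B_R}H_{yy}^+z^2\le c\int_\Omega z^2 \tag{4.3}$$

whenever $z=Sv$, $v$ is supported in $B_{R/2}$, and $\theta_{R/2}z\in Y$. Fix $N=2m+\operatorname{codim}Y+1$.

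For small $r$, choose $\psi_1,\dots,\psi_N\in C_c^\infty(B_r)$ with disjoint supports, values in $[0,1]$, and $|\nabla\psi_i|\le C_N/r$. We take each of them equal to one on a ball of radius $c_Nr$ centered on $\Gamma$. These constants are independent of $r$. By density, $\int_F\psi_i^2\ge r^{n-1}/C_N$ for small $r$. Hence, if $\psi$ is a linear combination of the $\psi_i$ and $v=\chi_F\psi$, then

$$\|\psi\|_*\le C_Nr^{-1/2}\|v\|_{L^2(\Gamma)}.$$

For $z=Sv$ we have $\|v\|^2_{L^2(\Gamma)}=\langle z,\psi\rangle$ and $\|z\|_*^2=\int_\Gamma vz$. These identities give, in turn,

$$\|v\|_{L^2(\Gamma)}\le C_Nr^{-1/2}\|z\|_*,\qquad\|z\|_*\le C_Nr^{-1/2}\|z\|_{L^2(\Gamma)}.$$

Together with the trace inequality $\|z\|^2_{L^2(\Gamma)}\le C\|z\|_{L^2(\Omega)}\|z\|_*$, this yields

$$r\int_\Gamma z^2\le C_N\int_\Omega z^2. \tag{4.4}$$

By the choice of $N$, one of these functions $v\ne0$ satisfies $v\in W$ and $\theta_{R/2}Sv\in Y$. We insert it in (3.1). Outside $B_R$ we use (4.3). On $\Gamma\cap(B_R\setminus B_{2r})$ we use $|x|\le2\theta_r$ and (4.2). On $\Gamma\cap B_{2r}$ we use $H_{yy}^+=o(r)$ and (4.4). The result is

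$$0\le\big(-4c+c+c+o(1)\big)\int_\Omega z^2\qquad(r\to0),$$

which is impossible because $z\ne0$.

For the last assertion take $E=\Sigma$, on which $H_{yy}\le0$. □

In the plane we use the following uniqueness result [2, Theorem 4.2]. Let $O\subset\mathbb R^2$ be a bounded simply connected Lipschitz domain, and let $\gamma$ be positive and Lipschitz on $\bar O$. Suppose that $\phi\in H^1(O)$ solves $\operatorname{div}(\gamma\nabla\phi)=0$ and that $\partial_\nu\phi\in L^2(\partial O)$. If $\phi=\partial_\nu\phi=0$ on a subset of $\partial O$ of positive length, then $\phi=0$.

**THEOREM 4.2.** *Let $n=2$ and let $\bar u$ be a regular local solution. Assume that $a\in C(\bar\Omega)$ and $H_{yy}^+\in L^\infty(\Gamma)$. If $B$ is an open disc and $a<0$ in $\Omega\cap B$, then $|\Sigma\cap B|=0$. In particular, (1.2) holds.*

*Proof.* Suppose that $F=\Sigma_\sigma\cap B$ has positive measure, and take a density point in $F$ as the origin. Choose coordinates in which $\Omega$ lies locally above a Lipschitz graph with constant less than $M$. Put

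$$R_t=(-t,t)\times(-Mt,Mt),\qquad O_t=\Omega\cap R_t.$$

Fix $s$ so small that, for $t\le2s$, the set $O_t$ is a simply connected Lipschitz domain contained in $B$. Take a disc $D\Subset O_{2s}\setminus\bar O_s$. From (3.1),

$$\int_D(Sv)^2\le C\Big(\int_{\Omega\setminus O_{2s}}(Sv)^2+\int_{\Gamma\setminus F}(Sv)^2\Big)\qquad\forall v\in W.$$

By the Riesz theorem, to every $q\in L^2(D)$ we can assign, linearly, functions $q_1\in L^2(\Omega\setminus O_{2s})$ and $q_2\in L^2(\Gamma\setminus F)$ such that

$$\int_Dq\,Sv=\int_\Omega q_1Sv+\int_\Gamma q_2Sv\qquad\forall v\in W.$$

Let $\psi\in H^1(\Omega)$ solve

$$-\Delta\psi+\psi=q-q_1\ \text{ in }\Omega,\qquad\partial_\nu\psi=\beta\psi-q_2\ \text{ on }\Gamma.$$

Then $\int_Fv\psi=\langle Sv,\psi\rangle=0$ for $v\in W$. So $\psi|_F$ lies in a fixed space of dimension at most $2m$. The entire solutions of $-\Delta\tilde q+\tilde q=0$ form a space of infinite dimension. We can therefore choose one such that $q=\tilde q|_D\ne0$ and $\psi=0$ on $F$. The boundary condition shows that $\partial_\nu\psi=0$ on $F$ as well.

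For almost every $t<s$, the gradient of $\psi$ is square integrable on $\Omega\cap\partial R_t$, and Green's formula holds on $O_t$ with $\partial_\nu\psi\in L^2(\partial O_t)$. This follows from Fubini's theorem, on testing the equation with cutoffs that approximate $\chi_{R_t}$.

Fix such a $t$ and a unit vector $e$. The function $\phi=\exp(-e\cdot x)\psi$ solves $\operatorname{div}(\exp(2e\cdot x)\nabla\phi)=0$ in $O_t$. Its Cauchy data vanish on $F\cap R_t$, which has positive length. Thus $\psi=0$ in $O_t$, and by analyticity $\psi=0$ in the connected set $O_{2s}\setminus\bar D$. Integration by parts in $O_{2s}$ now gives

$$\int_Dq^2=\int_{O_{2s}}\psi\,(-\Delta\tilde q+\tilde q)=0,$$

a contradiction. To obtain (1.2), cover $\{x\in\Gamma:a(x)<0\}$ by countably many discs $B$ with $a<0$ in $\Omega\cap B$. □

## 5. Failure of the Pointwise Conditions

In this section $n\ge3$, and $E$ and $\delta$ are given by Theorem 2.3. The set $E$ depends only on $\Omega$ and $\varepsilon$, and $|\Gamma\setminus E|<\varepsilon$. We take $b(x,y,u)=u$ and consider

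$$(\mathrm P_0)\quad\begin{cases}\text{Minimize }J(u)=-\displaystyle\int_\Omega w_0\,y_u^2\,dx+\int_\Gamma w_1\,(y_u^2+u^2)\,dS,\\ -1\le u\le1\ \text{ a.e. on }\Gamma,\qquad\displaystyle\int_\Omega y_u\,dx=0.\end{cases}$$

**THEOREM 5.1.** *Let $n\ge3$. For each of the following choices, $\bar u=0$ is the unique global solution of $(\mathrm P_0)$, it is regular, and its singular set is $E$.*

(i) *$w_0=1$ and $w_1=M\delta^\alpha$, where $\alpha\in(0,1)$ is arbitrary and $M$ is large enough. Here $H_{yy}\in C^\alpha(\Gamma)$ and $a\equiv-2$, so (1.2) fails at every point of $E$.*

(ii) *Suitable functions $w_0,w_1\in C^\infty(\mathbb R^n)$ that vanish on $E$ and are positive elsewhere. Here $a<0$ throughout $\Omega$, although $|\Sigma|>|\Gamma|-\varepsilon$.*

*Proof.* In case (i), we have $y_u\in Z$ with $\partial_\nu y_u=u$, and $\delta$ is bounded on $\Gamma$. For large $M$, estimate (2.3) with $\omega\equiv1$ gives

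$$J(u)\ge\int_\Omega w_0\,y_u^2\,dx\qquad\forall u\in L^\infty(\Gamma). \tag{5.1}$$

In case (ii), let $\tilde\delta$ be a regularized distance to $E$ [9, Chapter VI, Theorem 2]. It is smooth outside $E$, satisfies $c_1\delta\le\tilde\delta\le c_2\delta$, and its derivatives of order $l$ are $O(\delta^{1-l})$. Put

$$w_0=\omega_*(\tilde\delta/c_2),\qquad w_1=M\omega_*(\tilde\delta/c_1).$$

All derivatives of these functions decay faster than every power of $\delta$ near $E$, so $w_0,w_1\in C^\infty(\mathbb R^n)$. Moreover, $w_0\le\omega_*(\delta)$ and $w_1\ge M\omega_*(\delta)$. Thus (2.3) with $\omega=\omega_*$ again gives (5.1) for large $M$.

In both cases $w_0>0$ in $\Omega$, and $y_u=0$ implies $u=0$. By (5.1), the feasible control $\bar u=0$ is the unique global solution. The bounds are inactive everywhere, and $G_1'(0)h=\int_\Omega z_h=\int_\Gamma h$, so $\bar u$ is regular.

Since $b$ and the constraint are linear, $a=-2w_0$ and the Hessian of $H$ is $2w_1$ times the identity. Hence $\Sigma=\{x\in\Gamma:w_1(x)=0\}=E$. □

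Part (i) shows that the distance in Theorem 4.1 cannot be replaced by any lower power of it when $n\ge3$. Part (ii) shows that smoothness of the integrands does not restore the first assertion of Theorem 4.2.

One might hope to replace (1.2) by another necessary condition that involves $g$ only on $E$. The next theorem rules this out, even for a condition that uses all the other data and assumes global optimality.

**THEOREM 5.2.** *Let $n\ge3$. Let $b$, $f$, the bounds and the state constraints be as in section 3, and let $\bar u$ be any feasible control, with state $\bar y$. Assume that $f_y(\cdot,\bar y)\in L^2(\Omega)$ and that $f_{yy}$ is bounded below on $\Omega\times[-t,t]$ for every $t>0$. Then there is an integrand $g$ satisfying the standing hypotheses, with $g(x,\cdot,\cdot)\equiv0$ for $x\in E$, such that*

$$J(u)\ge J(\bar u)+\|y_u-\bar y\|_{L^2(\Omega)}^2\qquad\text{whenever }u_a\le u\le u_b.$$

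*In particular, $\bar u$ is a global solution of* (P).

*Proof.* Put $U=\Gamma\setminus E$. By (1.3) and the Riesz theorem, there are $q_1,q_2\in L^2(U)$ such that

$$\int_\Omega f_y(\cdot,\bar y)z\,dx=\int_U(q_1z+q_2\partial_\nu z)\,dS\qquad\forall z\in Z. \tag{5.2}$$

For $x\in U$ define

$$g(x,y,u)=M\big[(y-\bar y)^2+(u-\bar u)^2\big]-q_1(y-\bar y)-q_2\big[b(x,y,u)-b(x,\bar y,\bar u)\big],$$

and put $g=0$ for $x\in E$. The bounds on the derivatives of $b$ show that $g$ satisfies the standing hypotheses.

Let $u_a\le u\le u_b$ and $z=y_u-\bar y$. These states are uniformly bounded, and $\partial_\nu z=b(\cdot,y_u,u)-b(\cdot,\bar y,\bar u)$. Hence $z\in Z$ and $|\partial_\nu z|\le C(|z|+|u-\bar u|)$. From (1.3),

$$\int_\Omega z^2\le C_1\int_U\big(z^2+(u-\bar u)^2\big).$$

Taylor's formula for $f$ and (5.2) give

$$J(u)-J(\bar u)\ge-C_2\int_\Omega z^2+M\int_U\big(z^2+(u-\bar u)^2\big).$$

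The constants $C_1,C_2>0$ do not depend on $u$ or $M$, so it suffices to take $M=C_1(C_2+1)$. □

Section 4 shows in turn that Theorem 2.3 is sharp in both the exponent and the dimension. If (2.3) held with $\alpha=1$ and $\omega\equiv1$ for a compact set $E$ of positive measure, then $(\mathrm P_0)$ with $w_0=1$ and $w_1=M\delta$ would contradict Theorem 4.1. If (1.3) held in the plane for a set $E$ of positive measure, then $w_0=1$ and $w_1=M\chi_{\Gamma\setminus E}$ would contradict Theorem 4.2.
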